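# Decoupled Greedy Learning Generically Converges at a Depth-Independent Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled Greedy Learning (DGL) trains all modules of a network simultaneously, each on its own local loss. Its convergence theorem concerns a single module with a smooth risk, and assumes that the outputs of the preceding module converge summably in total variation. We prove convergence of the whole network with no such assumption. The result holds for almost every linear perturbation of the local losses, or equivalently for almost every center of the weight decay. With one step-size sequence $\eta_t$ shared by all modules, bounded iterates converge almost surely to a point that is stationary for every module. The squared error of the last iterate is $O(\eta_t\log t)$, and can be made $\tilde O(1/t)$. This order does not depend on the depth or the dimension, and it is optimal up to the logarithm. The theorem covers nonsmooth ReLU networks and, at the cost of one more logarithm, asynchronous DGL with replay buffers.

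## 1 Introduction

In end-to-end back-propagation, a layer cannot be updated until the rest of the network has processed its output (Jaderberg et al., 2017). Belilovsky et al. (2020) remove this wait with DGL, in which each module learns from an auxiliary classifier and receives no feedback. With replay buffers, the modules can also run asynchronously.

The difficulty in analyzing DGL is that the input of each module changes during training. The original analysis assumes that this input converges quickly. Its conclusion does not imply the same assumption for the next module, so it cannot be iterated through the network. It also excludes ReLU nonlinearities and the asynchronous algorithm.

We show that an arbitrarily small generic perturbation of the losses resolves these issues. Each stationary point then lies on a manifold along which all the losses are smooth. The iterates stay within $\tilde O(\eta_t)$ of this manifold, even when the losses are not weakly convex or Clarke regular. Along the manifold, the absence of feedback forces the linearized dynamics to have real eigenvalues, and genericity makes them nonzero. As a result, fluctuations in early modules affect the constant in the rate of later modules, but not its order.

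Sec. 2 describes the algorithms and the earlier guarantee. Sec. 3 states the convergence result. Sec. 4 verifies its hypotheses for ReLU networks and shows that it is sharp. Sec. 5 compares it with the literature.

## 2 Parallel Decoupled Greedy Learning

There are $J$ modules. Module $j$ and its auxiliary network have parameters $\Theta_j\in\mathbb R^{d_j}$. We write $\Theta_{\le j}=(\Theta_1,\dots,\Theta_j)$ and $\Theta=\Theta_{\le J}$, and $[\cdot]_j$ denotes the $j$-th block of a vector. Mini-batches $z$ are drawn independently from a law $\pi$. The *learning time* at tick $t$ is $\tau_t=\sum_{s<t}\eta_s$, and the *duration* of an interval of ticks $[s,t]$ is $\tau_t-\tau_s$.

### 2.1 Preliminaries

Let $p_{j-1}^t$ be the input law of module $j$. Belilovsky et al. (2020) assume that it has a limit $p^*_{j-1}$ and that $c^t_{j-1}=\int|p^t_{j-1}-p^*_{j-1}|$ is summable. They also assume that the risk $\mathcal L$ under $p^*_{j-1}$ is $L$-smooth, that gradients have second moment at most $G$, and that the steps satisfy the Robbins–Monro conditions. Their Proposition 3.1 states

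$$\sum_{t\le T}\eta_t\,\mathbb E\|\nabla\mathcal L(\Theta_j^t)\|^2\le \mathbb E\mathcal L(\Theta_j^0)+G\sum_{t\le T}\eta_t\Big(\sqrt{2c_{j-1}^t}+\frac{L\eta_t}2\Big).\tag{1}$$

Since $\tau_T=O(\sqrt T)$ for such steps, the resulting bound on the best iterate is never smaller in order than $T^{-1/2}$. The assumption on $c^t_{j-1}$ is also restrictive. On a finite training set the laws are atomic, and laws with disjoint supports are at distance 2 however close their atoms are.

### 2.2 Optimization for a Tilted Greedy Objective

Let $\ell_{j,z}(\Theta_{\le j})$ be the local loss of module $j$ on the batch $z$, including any weight decay, and let $\mathcal L_j=\mathbb E_z\ell_{j,z}$. Let $g_{j,z}(\Theta_{\le j})$ be the vector that back-propagation through the first $j$ modules would return. DGL computes only its last block.

Given a *tilt* $v=(v_1,\dots,v_J)$, module $j$ minimizes $\mathcal L_j-\langle v_j,\Theta_j\rangle$. Synchronous DGL draws a batch $z_t$ and updates every module by

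$$\Theta_j^{t+1}=\Theta_j^t-\eta_t\big([g_{j,z_t}(\Theta^t_{\le j})]_j-v_j\big).\tag{2}$$

With weight decay $\frac\mu2\|\Theta_j\|^2$, the tilt only moves the center of the penalty to $v_j/\mu$. A statement for almost every $v$ therefore applies almost surely when this center has a density. Examples are a tiny Gaussian center, and decay toward the starting point (Li et al., 2018) when that point has a density.

### 2.3 Asynchronous DGL with Replay

We use Algorithm 2 of Belilovsky et al. (2020). At each tick, module $j$ is selected independently with probability $q_j>0$. Module 1 reads a fresh batch. A module $j>1$ reads a stored batch from the buffer of its predecessor, and idles if that buffer is empty.

The selected module performs (2) on the activations it has read. It writes its output to its own finite buffer, overwriting the oldest entry when the buffer is full. The reading rule may depend on ages and reuse counts, but not on data values. Thus inputs can be stale, and batches can be reused. For synchronous DGL we set $q_j=1$.

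### 2.4 Auxiliary and Primary Networks

We fix an o-minimal expansion of the real field, to which the word *definable* refers (van den Dries, 1998). The reader may think of sets and functions described by polynomials, $\exp$ and $\log$ (Wilkie, 1996).

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and definable. A *tame derivative* of $f$ is a definable, locally bounded map $D$, with nonempty set values, that satisfies the chain rule along every definable $C^1$ curve $x(\cdot)$:

$$(f\circ x)'(s)=\langle b,x'(s)\rangle\quad\text{for all }b\in D(x(s)),\text{ for all but finitely many }s.$$

This is a version of the conservative fields of Bolte and Pauwels (2021).

Back-propagation is a single-valued tame derivative for networks built from convolutions, dense layers, skip connections, ReLU, max and average pooling, batch normalization with a positive stabilizer, and cross-entropy. Indeed, a definable curve splits into finitely many arcs on which all ReLU and pooling decisions are constant. On each arc the loss agrees with the smooth network obtained by freezing these decisions, and back-propagation returns the gradient of that network.

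## 3 Theoretical Analysis

We work under three assumptions. All proofs are deferred to Appendix A.

**Assumption 1 (Regularity).** One of the following holds.

- **(T)** The law $\pi$ has finite support, with masses $\pi_z>0$, and each $g_{j,z}$ is a tame derivative of $\ell_{j,z}$. The algorithm is synchronous or asynchronous.
- **(S)** The law $\pi$ is arbitrary and each $\mathcal L_j$ is $C^2$. The vector $[g_{j,z}]_j$ has mean $\nabla_{\Theta_j}\mathcal L_j$ and is locally bounded uniformly in $z$. The algorithm is synchronous.

**Assumption 2 (Step sizes).** The steps $\eta_t\in(0,1]$ are nonincreasing, with $\eta_t\le2\eta_{2t}$, $\;t\eta_t/\log t\to\infty$ and $\eta_t\log^2t\to0$.

This includes $\eta_t=\eta_0(t+1)^{-a}$ for every $a\in(0,1)$. Square summability is not required.

**Assumption 3 (Bounded iterates).** Almost surely, the iterates stay in a fixed closed ball $B$ centered at the origin.

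Sec. 4.1 proves Assumption 3 for a class of ReLU networks. Both algorithms can be written as

$$\Theta_j^{t+1}=\Theta_j^t-\eta_t\Big(\sum_z\chi^t_{j,z}\big([g_{j,z}(\hat\Theta^{t,j})]_j-v_j\big)+\zeta^t_j\Big).\tag{3}$$

Here $\hat\Theta^{t,j}$ consists of $\Theta_j^t$ and the possibly stale parameters that produced its input.

- In case (T), $\chi^t_{j,z}\in\{0,1\}$ indicates that module $j$ trains on $z$ at tick $t$, and $\zeta^t=0$.
- In case (S), we use from now on a single dummy label $z$ with $\pi_z=\chi^t_{j,z}=1$, $\ell_{j,z}=\mathcal L_j$ and $g_{j,z}=\nabla\mathcal L_j$. Then $\zeta^t$ is the sampling noise, which is bounded on $B$ by a constant $G$.

Let $D_{j,z}(x)$ be the convex hull of all limits of $g_{j,z}(x_k)$ with $x_k\to x$. The stationary set is

$$\mathcal C(v)=\{\Theta:\ v_j\in\partial_j(\Theta_{\le j})\text{ for all }j\},\qquad \partial_j=\sum_z\pi_z[D_{j,z}]_j.$$

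For $C^1$ losses with exact gradients, this means $\nabla_{\Theta_j}\mathcal L_j=v_j$ for every $j$. In general it is the modulewise analogue of the stationarity notion that Bolte and Pauwels (2021) use for mini-batch back-propagation.

Randomness enters the analysis only through the following property. Let $0<\nu\le1$. A sequence in $B$ satisfying (3), with $\|\zeta^t\|\le G$, is a **$\nu$-regular run** on an interval of ticks if, on that interval,

$$\eta_t\le\nu,\qquad\|\hat\Theta^{t,j}-\Theta^t_{\le j}\|\le\nu,$$

and if for all $j,z$ and every subinterval $[s,t]$ of duration at most 3,

$$\max\Big\{\Big|\sum_{i=s}^{t-1}\eta_i(\chi^i_{j,z}-q_j\pi_z)\Big|,\ \Big\|\sum_{i=s}^{t-1}\eta_i\zeta^i\Big\|\Big\}\le\nu+\sqrt{\nu(\tau_t-\tau_s)}.\tag{4}$$

Set

$$\nu_t=\eta_t\log^\kappa(t+2),\qquad\kappa=1\text{ (synchronous)},\quad\kappa=2\text{ (asynchronous)}.$$

Constants below may depend on the network, the data, $v$, $B$, the step-size sequence, $q$ and the buffer size. They depend neither on the horizon nor on the initial point in $B$.

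**Lemma 3.1.** *Under Assumptions 1, 2 and 3, there are $C_0,T_0$ such that for every $T\ge T_0$, with probability at least $1-T^{-4}$, the run is $C_0\nu_T$-regular on $[T/2,2T]$.*

The next two lemmas are deterministic. They hold under Assumption 1 for every $v$ outside a Lebesgue-null set, which depends only on the maps $\ell_{j,z},g_{j,z}$ and on $\pi$.

**Lemma 3.2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Any $(1/C_\varepsilon)$-regular run, finite or infinite, splits into at most $C_\varepsilon$ consecutive intervals. Each interval either has duration at most $C_\varepsilon$, or is spent within $\varepsilon$ of a single point of $\mathcal C(v)\cap B$.*

The central estimate describes the second kind of interval.

**Lemma 3.3.** *There are $\varepsilon,c,C>0$ with the following property. If a run is $\nu$-regular on $[a,b]$ with $\nu\le\varepsilon$, and stays within $\varepsilon$ of $\Theta^*\in\mathcal C(v)\cap B$, then for all $t\in[a,b]$,*

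$$\|\Theta^t-\Theta^*\|\le C\big(\sqrt\nu+e^{-c(\tau_t-\tau_a)}+e^{-c(\tau_b-\tau_t)}\big).$$

The point $\Theta^*$ need not be a local minimizer for any module. The last term allows the run to leave it. Combining the three lemmas gives the main result.

**Proposition 3.1 (Main result).** *Under Assumption 1, for almost every tilt $v$, the following hold whenever Assumptions 2 and 3 are satisfied.*

*(a) Almost surely, $\Theta^t$ converges to a point $\Theta^*$ of the finite set $\mathcal C(v)\cap B$, and*

$$\limsup_{t\to\infty}\frac{\|\Theta^t-\Theta^*\|^2}{\nu_t}\le C.$$

*(b) For every $T$,*

$$\sum_{t\le T}\eta_t\,\mathbb E\operatorname{dist}(\Theta^t,\mathcal C(v))^2\le C\Big(1+\sum_{t\le T}\eta_t\nu_t\Big).$$

*(c) For every $T\ge2$, with probability at least $1-CT^{-3}$, all but at most $C\log T/\eta_T$ of the ticks $t\in[T,2T]$ satisfy $\operatorname{dist}(\Theta^t,\mathcal C(v))^2\le C\nu_T$.*

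Part (b) is a counterpart of (1) for all modules at once, with no drift term. Part (a) provides the limiting input law that (1) assumes.

**Corollary 3.1.** *In the setting of Proposition 3.1, take $\eta_t\propto\log^2(t+8)/(t+8)$.*

1. *Almost surely, $\|\Theta^t-\Theta^*\|^2=O(\log^{2+\kappa}t/t)$, for every number of modules.*
2. *If the activations are Lipschitz in the parameters on $B$, uniformly over the data, then almost surely every $p_j^t$ converges to a law $p_j^*$, at rate $\tilde O(t^{-1/2})$ in the Wasserstein distance $W_\infty$.*
3. *In case (S), the limiting risk $\mathcal L(x)=\mathcal L_j(\Theta^*_{<j},x)-\langle v_j,x\rangle$ satisfies $\|\nabla\mathcal L(\Theta^t_j)\|^2=O(\log^3t/t)$ almost surely.*

These results have limits. The constants are not explicit and can grow with $J$. The tilt $v=0$ may be exceptional; for the untilted losses we obtain $\operatorname{dist}(0,\partial_j(\Theta^*_{\le j}))\le\|v_j\|$, with $v$ as small as desired. Finally, Assumptions 1–3 are not implied by the hypotheses of (1).

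## 4 Examples

### 4.1 ReLU Networks with Weight Decay

Suppose that each module, together with its auxiliary head, is a chain of dense or convolutional layers with biases, separated by ReLU and pooling operations. Suppose that it is trained on a finite data set with cross-entropy and weight decay $\mu>0$. Case (T) holds by Sec. 2.4.

**Proposition 4.1.** *For these networks, let $v$ and $\Theta^0$ range over bounded sets. There is $\bar\eta>0$ such that Assumption 3 holds for both algorithms whenever all steps are at most $\bar\eta$.*

For these networks, Proposition 3.1 therefore needs no hypothesis on the trajectory.

### 4.2 Sharpness

**The rate.** Take one module with $\ell_z(x)=(x-z)^2/2$, where $z=\pm1$ uniformly. For every tilt, $\mathcal C(v)=\{v\}$. The error $u_t=\mathbb E(x_t-v)^2$ satisfies $u_{t+1}=(1-\eta_t)^2u_t+\eta_t^2$. Induction gives $u_t\ge\min(\eta_0,1/2)\,\eta_t$ for $t\ge1$. Thus squared errors of order $\eta_t$ already occur for one strongly convex module, and (b) is tight up to its logarithm.

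**The exceptional set.** Take one noiseless module with loss $x^4/4$, $v=0$ and $x_0=1/2$. Since $(1-u)^{-2}\le1+4u$ on $[0,1/4]$, we have $x_{t+1}^{-2}\le x_t^{-2}+4\eta_t$. Hence $x_t^2\ge1/(4+4\tau_t)$. For $\eta_t=(t+1)^{-a}$ with $1/2<a<1$, this violates (a). The result therefore cannot hold for every tilt.

## 5 Related work

The extended version of DGL (Belilovsky et al., 2021) retains (1) and its assumptions. For other local training rules, Wu et al. (2026) prove convergence to a residual neighborhood under layerwise Polyak–Łojasiewicz inequalities, and Dai et al. (2026) obtain a rate $\tilde O(T^{-1/2})$. Single-timescale analyses of coupled stochastic approximation (Shen and Chen, 2022; Huang et al., 2024) reach $\tilde O(1/T)$ under strong monotonicity. We assume neither monotonicity nor a Polyak–Łojasiewicz inequality.

For one nonsmooth definable objective, Davis et al. (2020) and Bolte and Pauwels (2021) prove asymptotic stationarity without rates. Lai and Song (2025) prove convergence of deterministic subgradient iterates for steps of order $1/t$. Chzhen and Schechtman (2026) obtain a deterministic stationarity rate $T^{-2/(3R+8)}$, where $R$ can be as large as the dimension. These results need no tilt. Ours uses one to obtain a sharp order for a coupled system with noise, delays and sample reuse.

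Several of our tools come from earlier work.

- Generic tilts and the dimension count for the stationary graph follow Drusvyatskiy et al. (2016).
- The projection formula is due to Bolte et al. (2007). Its Verdier form, and the comparison with smooth dynamics on a manifold, come from Bianchi et al. (2024) and Davis et al. (2025).
- Lemma A.2 is a variant of the theorem of Schechtman (2024) on limits of definable gradients.
- The passage to differential inclusions follows Benaïm et al. (2005). Almost sure rates near smooth stable equilibria are classical (Pelletier, 1998).

The closest local theory is that of Davis et al. (2024, 2025). It controls the distance to the manifold through an aiming condition, which requires updates to point toward the manifold. This can fail at the concave kinks of ReLU losses. Lemma A.3(iv) and the first two steps of the proof of Lemma 3.3 replace that condition, and carry the estimate from each module to the next.

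## 6 Conclusion

For almost every tilt, the convergence of earlier modules in DGL can be proved rather than assumed. Up to constants and logarithms, the whole network converges as fast as SGD on a single quadratic, including with ReLU units and replay buffers. Explicit bounds on the constants in terms of depth and tilt size remain open.

## A Proofs

We use the standard o-minimal facts of monotonicity, $C^k$ cell decomposition, definable choice and the fiber dimension formula. In particular, a definable set is either null or has interior.

We also use the theorem of Loi (1998). Given finitely many definable subsets of $\mathbb R^n$, there is a compatible finite definable $C^3$ stratification satisfying the frontier condition and Verdier's condition. The latter states that, for strata $\Sigma\subset\overline{\Sigma'}$ and locally near each point of $\Sigma$, every unit vector of $T_x\Sigma$ is within $C\|x-x'\|$ of $T_{x'}\Sigma'$. For $\Sigma'=\Sigma$ this holds by smoothness.

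### A.1 Tame derivatives

The first lemma collects known facts in the form we need.

**Lemma A.1.** *Let $D$ be a tame derivative of $f:\mathbb R^n\to\mathbb R$.*

*(a) There is a finite definable partition into $C^1$ manifolds $S$ such that $f|_S$ is $C^1$ and $\langle b,e\rangle=d(f|_S)(x)e$ for $x\in S$, $b\in D(x)$, $e\in T_xS$. In particular, the graph of $D$ has dimension at most $n$.*

*(b) The chain rule holds almost everywhere along every Lipschitz curve.*

*(c) Let $M$ be a definable $C^3$ manifold. Outside a definable subset of lower dimension, every point of $M$ is **good**, meaning that near it $f|_M$ is $C^3$ and*

$$|\langle b,e\rangle-d(f|_M)(m)e|\le C\|x-m\|\|e\|\qquad(m\in M,\ e\in T_mM,\ x\in\mathbb R^n,\ b\in D(x)).\tag{5}$$

*(d) Closing the graph of $D$ and then taking convex hulls of its values gives a tame derivative, and preserves (5).*

*Proof.* (a) Consider a cell on which $f$ is $C^1$. If the identity failed on a relatively open set, it would fail on a smaller open set for one coordinate direction of a definable chart. A coordinate curve would then violate the definition. So the failure set has lower dimension. Remove its closure and induct on dimension. Over $S$, each $D(x)$ lies in an affine space of dimension $n-\dim S$, which bounds the dimension of the graph.

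(b) For almost every $s$, both $x$ and $f\circ x$ are differentiable at $s$, and $s$ is not isolated in $x^{-1}(S)$, where $S\ni x(s)$. Then $x'(s)\in T_{x(s)}S$ and $(f\circ x)'(s)=d(f|_S)x'(s)$. Apply (a).

(c) Apply Loi's theorem to the graphs of $f|_M$ and of all $f|_S$. Outside a lower-dimensional subset of $M$, the function $f|_M$ is locally $C^3$ and its graph locally coincides with a stratum $\Sigma$. For nearby $x$, the point $(x,f(x))$ lies in a stratum $\Sigma'$ with $\Sigma\subset\overline{\Sigma'}$. By (a), $(b,-1)$ is normal to $\Sigma'$ there. Since $f$ is locally Lipschitz, $(e,d(f|_M)e)$ is within $C\|x-m\|\|e\|$ of that tangent space. Taking the inner product with the bounded vector $(b,-1)$ gives (5).

(d) Inequality (5) passes to limits and convex combinations. A definable curve is piecewise constant or a parametrization of a one-dimensional $C^3$ manifold. On the latter pieces, apply (5) with $x=m$. ∎

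Sums of tame derivatives are tame derivatives of the sums. Also, the $x$-block of $D(u,x)$ is a tame derivative of $f(u,\cdot)$ for every fixed $u$. Both facts follow from the definition. In case (T), $\partial_j(u,\cdot)$ is therefore a tame derivative of $\mathcal L_j(u,\cdot)$.

**Lemma A.2.** *Let $g$ be a single-valued tame derivative of $f$, and let $m$ be a good point of $M$. Let $h(w)=f'(m;w)$ be the directional derivative. Let $D^\infty(m,w)$ be the convex hull of all limits of $g(m_k+\rho_kw_k)$, where $M\ni m_k\to m$, $\rho_k\downarrow0$ and $w_k\to w$.*

*(a) Along every such sequence, $(f(m_k+\rho_kw_k)-f(m_k))/\rho_k\to h(w)$.*

*(b) $D^\infty(m,\cdot)$ is a tame derivative of $h$, and $\langle b,w\rangle=h(w)$ for all $b\in D^\infty(m,w)$.*

*Proof.* The function $h$ exists by monotonicity. It is definable, Lipschitz and positively homogeneous. Put $h_\rho(m',w)=(f(m'+\rho w)-f(m'))/\rho$.

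(a) Along a $C^1$ path $m'(s)$ in $M$ near $m$, Lemma A.1(b) and (5) bound the derivative of $h_\rho(m'(s),w)$ by $C\|w\|\|\partial_sm'\|$. Hence $h_\rho$ is Lipschitz near $(m,w)$, uniformly in small $\rho$. Since $h_\rho(m,w)\to h(w)$, the claim follows.

(b) We first record a fact. If a definable scalar function $a(s,\rho)$ tends to a finite limit $a_0(s)$ as $\rho\downarrow0$, then $\partial_sa(s,\rho)\to a_0'(s)$ for all but finitely many $s$. Otherwise, cell decomposition gives a rectangle $[s_1,s_2]\times(0,\rho_0)$ on which $a-a_0$ is $C^1$ and $|\partial_s(a-a_0)|\ge c>0$. Integrating in $s$ contradicts convergence at $s_1$ and $s_2$.

Suppose that the chain rule fails on an interval along a definable curve $w(s)$. It then fails for a definable choice $b(s)$ of one of the limits generating $D^\infty(m,w(s))$. For fixed $s$, the quantity

$$\inf_{m'\in M,\,w'}\big(\|m'-m\|+\|w'-w(s)\|+\|g(m'+\rho w')-b(s)\|\big)$$

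is definable in $\rho$ and has lower limit zero, so it tends to zero. Choose definably $\tilde m(s,\rho)$ and $\tilde w(s,\rho)$ attaining it within $\rho$.

For all but finitely many $s$ and all small $\rho$, these maps are $C^1$ near $(s,\rho)$, and $\tilde m+\rho\tilde w$ stays locally in one manifold of Lemma A.1(a). By (5),

$$\partial_s\big[h_\rho(\tilde m,\tilde w)\big]=\langle g(\tilde m+\rho\tilde w),\partial_s\tilde w\rangle+O(\|\tilde w\|\|\partial_s\tilde m\|).$$

Let $\rho\downarrow0$. By (a) and the fact above, $\partial_s\tilde m\to0$, $\partial_s\tilde w\to w'(s)$, and the left side tends to $(h\circ w)'(s)$, for all but finitely many $s$. Thus $(h\circ w)'=\langle b,w'\rangle$, a contradiction.

Finally, $D^\infty(m,\lambda w)=D^\infty(m,w)$ for $\lambda>0$. The chain rule along this ray gives $\langle b,w\rangle=h(w)$. ∎

### A.2 Geometry of a generic tilt

Let $\mathcal C_j(v)$ be the stationary set of the first $j$ modules.

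**Lemma A.3.** *For almost every $v$, each $\mathcal C_j(v)$ has finitely many points in every ball. Moreover, for each $\Theta^*\in\mathcal C(v)$ there are $C^3$ manifolds $M_j\ni\Theta^*_{\le j}$ with the following local properties.*

*(i) Dropping the last block is a submersion $M_j\to M_{j-1}$. For $m\in M_j$, set*

$$V^j_m=\{e\in\mathbb R^{d_j}:(0,e)\in T_mM_j\},\qquad N^j_m=(V^j_m)^\perp,\qquad N_m=\prod_{i\le j}N^i_{m_{\le i}}.$$

*There is a $C^2$ retraction $r_j$ onto $M_j$ with $x-r_j(x)\in N_{r_j(x)}$ and $\ker Dr_j(m)=N_m$.*

*(ii) Let $P^j_m$ be the orthogonal projection onto $V^j_m$. There are $C^1$ maps $\gamma_{j,z}$ on $M_j$ such that*

$$\|P^j_m[b]_j-\gamma_{j,z}(m)\|\le C\|x-m\|\qquad(b\in D_{j,z}(x)).$$

*(iii) Let $Y$ be $r_J$ followed by a chart of $M_J$ centered at $\Theta^*$. Put $\gamma=(\sum_z\pi_z\gamma_{j,z})_{j\le J}$ and $Q=\operatorname{diag}(q_jI_{d_j})$. The field $\Phi(m)=DY(m)Q(\gamma(m)-v)$ vanishes at $\Theta^*$. Its Jacobian $H$ there, in the chart, has only real nonzero eigenvalues.*

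*(iv) In case (T), $m=\Theta^*_{\le j}$ is a good point of $M_j$ for every $\ell_{j,z}$, and*

$$v_j\notin\partial_j^\infty(m,n):=\sum_z\pi_z\big[D^\infty_{j,z}(m,(0,n))\big]_j\qquad\text{for all }n\in N^j_m\setminus\{0\}.$$

*Proof.* **Case (S).** The map $\gamma=(\nabla_{\Theta_j}\mathcal L_j)_j$ and its truncations are $C^1$ maps between spaces of equal dimension. By Sard's theorem, for almost every $v$ each $v_{\le j}$ is a regular value, which gives finiteness. Take $M_j$ open, $r_j$ the identity and $Y=\Theta-\Theta^*$. Then $H=QD\gamma$ is invertible and block triangular with symmetric diagonal blocks. This proves (i)–(iii).

**Case (T), finiteness and (i).** Let $\Gamma_j=\{(v_{\le j},x):x\in\mathcal C_j(v)\}$. The fibers of $\Gamma_j\to\Gamma_{j-1}$ are graphs of maps $\partial_j(u,\cdot)$. By Lemma A.1(a) and induction, $\dim\Gamma_j\le d_1+\dots+d_j$.

By cell decomposition, outside a closed null set of tilts, $\Gamma_j$ is locally a finite union of disjoint graphs of definable $C^3$ maps of constant rank. This gives finiteness. Let $\sigma$ be the branch through $(v,\Theta^*)$. By continuity, $\sigma_{\le j}$ locally coincides with a branch of $\Gamma_j$, so it depends only on the first $j$ tilts. Its image $M_j$ on a small ball is a definable $C^3$ manifold. Each $\sigma_{\le j}$ is a submersion onto $M_j$, so $M_j\to M_{j-1}$ is a submersion.

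It follows that $\dim M_j=\sum_{i\le j}\dim V^i$. The first nonzero block of a tangent vector lies in the corresponding $V^i$, so $T_mM_j\cap N_m=\{0\}$. These two spaces are therefore complementary. The inverse function theorem, applied to $(m,n)\mapsto m+n$ on the $C^2$ bundle with fibers $N_m$, gives $r_j$.

**(ii).** The preimage under the submersion $\sigma_{\le j}$ of the points of $M_j$ that are not good is null. Discard these tilts for all $j$, $z$ and branches, using countably many balls. Define $\gamma_{j,z}(m)\in V^j_m$ by

$$\langle\gamma_{j,z}(m),e\rangle=d(\ell_{j,z}|_{M_j})(m)(0,e)\qquad(e\in V_m^j).$$

Then (ii) follows from (5).

**(iii).** For $v'$ near $v$, stationarity and (ii) with $x=m$ give

$$\gamma(\sigma(v'))-v'\in N_{\sigma(v')}.\tag{6}$$

Write $\Phi(m,v')$ for the field with tilt $v'$. Since $QN_m=N_m=\ker DY(m)$, we have $\Phi(\sigma(v'),v')=0$. Differentiating at $v$, with $A=D\sigma(v)$, yields

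$$H\,DY\,A=DY\,Q.$$

The right side is onto, so $H$ is invertible. The range of $A$ is $T_{\Theta^*}M_J$, on which $DY$ is an isomorphism. Thus $H^{-1}$ is conjugate to the restriction of $AQ^{-1}$ to this range.

The matrix $A$ is block triangular. The derivative of $\sigma_j$ in $v'_j$ takes values in $V^j$, so (6) implies

$$\nabla_{v'_j}\big(\langle v'_j,\sigma_j(v')\rangle-\mathcal L_j(\sigma_{\le j}(v'))\big)=\sigma_j(v').$$

The diagonal blocks of $A$ are therefore symmetric. Hence $AQ^{-1}$ has real spectrum, which proves (iii).

We record a consequence. For $n\in N_{\Theta^*}$ we have $\Phi(\Theta^*,v+sn)=0$. Since $H$ is invertible, this zero is locally unique, and so

$$\sigma(v+sn)=\sigma(v)\quad\text{for small }s.\tag{7}$$

**(iv).** Consider the system of the first $j$ modules and one of its branches $\sigma$. The tilts for which the preceding construction works contain an open set of full measure. Cover it by countably many balls on which the manifolds are fixed. In each ball, the set of tilts where the asserted non-inclusion fails is definable.

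Suppose that this set is not null. Then on some open set there is a definable $C^1$ unit vector $n(v)\in N^j_{\sigma(v)}$ with $v_j\in\partial_j^\infty(\sigma(v),n(v))$. Fix $v$ in this set, and put

$$v(s)=v+s\,(0,n(v)),\qquad n_s=n(v(s)).$$

By (7), $\sigma(v(s))$ equals a constant $m$ for small $s$. Let $h(x)=\mathcal L_j'(m;(0,x))$. Lemma A.2(b) gives

$$h(n_s)=\langle v_j(s),n_s\rangle,\qquad \frac{d}{ds}h(n_s)=\Big\langle v_j(s),\frac{dn_s}{ds}\Big\rangle,$$

the second identity holding for all but finitely many $s$. Differentiating the first identity and subtracting the second gives $\langle n_0,n_s\rangle=0$. This is impossible for small $s$, since $n_s\to n_0$ and $\|n_0\|=1$. ∎

From now on, fix a tilt for which Lemma A.3 holds.

### A.3 Limits of regular runs

We interpolate runs linearly in learning time. By (3), their speed is bounded by a constant.

**Lemma A.4.** *Consider $\nu^{(k)}$-regular runs on intervals $[a_k,b_k]$, scales $\rho_k\in(0,1]$ and points $m_k$. Suppose that $\nu^{(k)}/\rho_k\to0$, that $(\tau_{b_k}-\tau_{a_k})/\rho_k\to\theta\in(0,2]$, and that the paths*

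$$w^k(s)=\big(\Theta_{\le j}(\tau_{a_k}+\rho_ks)-m_k\big)/\rho_k$$

*have bounded starting points. Then a subsequence converges uniformly to a Lipschitz path $w$ on $[0,\theta]$. For $i\le j$ and almost every $s$,*

$$w_i'(s)\in-q_i\Big(\sum_z\pi_z[K_{i,z}(s)]_i-v_i\Big),$$

*where $K_{i,z}(s)$ is the convex hull of the cluster points of $g_{i,z}((m_k+\rho_kx)_{\le i})$ as $k\to\infty$ and $x\to w(s)$.*

*Proof.* Extend the paths by constants if needed, and apply Arzelà–Ascoli. View $\chi_{i,z}$, $\zeta$ and the applied vectors $g_{i,z}$ as step functions of rescaled time. Dividing (4) by $\rho_k$ shows that $\chi_{i,z}\to q_i\pi_z$ and $\zeta\to0$ weak-$*$ in $L^\infty$. Along a subsequence, $\chi_{i,z}g_{i,z}$ has a weak-$*$ limit, which we write as $q_i\pi_zb_{i,z}$. By (3), it suffices to show that $b_{i,z}(s)\in K_{i,z}(s)$ at Lebesgue points $s$.

Fix a vector $e$ and $\delta>0$. The rescaled staleness tends to zero. Hence, on a neighborhood of $s$ and for large $k$,

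$$\langle e,g_{i,z}\rangle\le\max_{b\in K_{i,z}(s)}\langle e,b\rangle+\delta.$$

Multiply by $\chi_{i,z}\ge0$, integrate over a small interval around $s$, and let $k\to\infty$. Shrinking the interval gives the same bound for $\langle e,b_{i,z}(s)\rangle$. As $e$ and $\delta$ are arbitrary and $K_{i,z}(s)$ is compact and convex, the claim follows. ∎

### A.4 Proof of Lemma 3.1

On $[T/4,2T]$ all steps are at most $4\eta_T$. For the synchronous algorithm there is no staleness, and the sums in (4) are martingales with increments $O(\eta_i)$. Apply the Azuma–Hoeffding inequality coordinatewise, with a union bound over $O(T^2)$ intervals. With probability at least $1-T^{-4}$, all these sums are at most $C\sqrt{\eta_T\log T\,(\tau_t-\tau_s)}$.

For the asynchronous algorithm, let $m$ be the buffer size. Call a *flush* a string of selections consisting of module 1 repeated $m$ times, then module 2 repeated $m$ times, and so on up to $J$. After a flush, every buffer is full, and all present and future entries were drawn and processed after that flush began.

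Disjoint strings of $Jm$ ticks are flushes independently, with a fixed positive probability. Take $S=\lceil C\log T\rceil$ with $C$ large. With probability at least $1-T^{-4}/3$, every $S$ consecutive ticks in $[0,2T]$ contain a flush. Take $T$ large enough that $S\le T/4$. On this event, during $[T/2,2T]$, no selected module idles, the staleness is $O(S\eta_T)$, and each batch is used at most $S+1$ times.

Let $j_t$ and $z_t$ be the module and batch used at tick $t$. Then

$$\chi^t_{j,z}-q_j\pi_z=\mathbf 1_{j_t=j}(\mathbf 1_{z_t=z}-\pi_z)+\pi_z(\mathbf 1_{j_t=j}-q_j).$$

The second term is handled as in the synchronous case. For the first, condition on all selections. They determine which draw $Z_i$ of the stream is read at each tick, and they are independent of the values of the draws. The weighted sum over $[s,t]$ becomes $\sum_iw_i(\mathbf 1_{Z_i=z}-\pi_z)$ with fixed weights satisfying

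$$\sum_iw_i^2\le4(S+1)\eta_T(\tau_t-\tau_s).$$

Hoeffding's inequality and a union bound give (4) with $\nu=O(S\eta_T\log T)=O(\nu_T)$. ∎

### A.5 Proof of Lemma 3.2

We prove the statement for $\Theta_{\le j}$ and $\mathcal C_j(v)$ by induction on $j$. The case $j=0$ is empty. We also write $B$ for its truncations.

Fix $u\in\mathcal C_{j-1}(v)\cap B$. Let $f=\mathcal L_j(u,\cdot)-\langle v_j,\cdot\rangle$, with Lipschitz constant $L$ on the relevant ball. Let $X$ be the finite set of $x$ with $(u,x)\in\mathcal C_j(v)\cap B$. Distances to the empty set are infinite.

**Claim.** *For each $\delta>0$ there is $c(\delta)>0$ with the following property. Suppose that a run is $c(\delta)$-regular on a block of duration in $[1,2]$, that $\Theta_{<j}$ stays within $c(\delta)$ of $u$, and that $\operatorname{dist}(\Theta_j,X)\ge\delta$ at some tick of the block. Then $f$ decreases by at least $c(\delta)$ between the endpoints.*

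Otherwise, take counterexamples with $c(\delta)=1/k$ and apply Lemma A.4 with $\rho_k=1$, $m_k=0$. The limit is $(u,x(s))$, with $x'\in-q_j(\partial_j(u,x)-v_j)$ and $f(x(\theta))\ge f(x(0))$. The chain rule gives $(f\circ x)'=-\|x'\|^2/q_j$. So $x$ is constant, and the inclusion places it in $X$. This contradicts the distance condition, and the claim follows.

Choose $\delta\le\varepsilon/2$ smaller than a third of the separation of $X$. Choose $\delta'\le\delta$ with $2L\delta'\le c(\delta)/2$. Apply the induction hypothesis with radius $\min\{\varepsilon/2,c(\delta),c(\delta')\}$, minimized over the finitely many $u$. Take the regularity level below this radius, and small enough that each step has length less than $\delta$.

Cut an interval spent near $u$ into blocks of duration in $[1,2]$, with at most one shorter remainder. Call a block *far* if $\operatorname{dist}(\Theta_j,X)\ge\delta$ at one of its ticks. Along a maximal string of the other blocks, $\Theta_j$ stays within $\delta$ of a single $x^*\in X$.

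Along such a string, $f$ increases by at most $2L\delta'$. Indeed, consider the first and last blocks that lie entirely within $\delta'$ of $x^*$, if there are any. From the start of the first to the end of the last, the increase is at most $2L\delta'$. Every remaining block decreases $f$, by the claim.

Among any initial blocks containing $n$ far ones, $f$ therefore decreases by at least $nc(\delta)-(n+1)c(\delta)/2$. Since $f$ is bounded on the ball, $n$ is bounded by a constant. The far blocks, the strings, the remainders and the short intervals from the induction hypothesis form the required splitting. ∎

### A.6 Proof of Lemma 3.3

As $\mathcal C(v)\cap B$ is finite, we may fix $\Theta^*$. With the notation of Lemma A.3, let $F_j=\mathcal L_j-\langle v_j,\Theta_j\rangle$ and

$$\rho^j_t=\|\Theta^t_{\le j}-r_j(\Theta^t_{\le j})\|,\qquad\varphi^j_t=F_j(\Theta^t_{\le j})-F_j(r_j(\Theta^t_{\le j})),\qquad\rho^0_t=0.$$

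Choose $L\ge1$ such that, near $\Theta^*$, the run, $\rho^j$ and $\varphi^j$ are $L$-Lipschitz in learning time, $|\varphi^j|\le L\rho^j$, and $\rho^j\le L\|\Theta-\Theta^*\|$. In case (S), $\rho^j=0$ and Steps 1 and 2 are unnecessary.

**Step 1: descent away from the manifold.** We show that there is $c_1\in(0,1/(4L)]$ with the following property. Let $\rho=\rho^j_s>0$, and let $[s,t]$ have duration in $[\rho/(4L),\rho/(2L)]$. Suppose that on $[s,t]$ the run is $c_1\rho$-regular, stays within $c_1$ of $\Theta^*$, and satisfies $\rho^{j-1}\le c_1\rho$. Then

$$\varphi^j_t\le\varphi^j_s-c_1\rho.\tag{8}$$

Otherwise, take counterexamples with $c_1=1/k$. Their scales $\rho_k$ tend to zero, and $m_k=r_j(\Theta^s_{\le j})$ tends to $m=\Theta^*_{\le j}$. Lemma A.4 gives a limit path $w$ on $[0,\theta]$, with $\theta\in[1/(4L),1/(2L)]$. Its starting point is a unit vector of $N_m$, so $\|w\|\ge1/2$ throughout.

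For $i\le j$ we have $K_{i,z}\subset D_{i,z}(m_{\le i})$. By Lemma A.3(ii), all elements of $\partial_i(m_{\le i})$, including $v_i$, have the same projection on $V^i$. Hence $w_i'\in N^i$, and $w$ stays in $N_m$.

Since $Dr_{j-1}(m_{<j})w_{<j}=0$, the ratio $\rho^{j-1}/\rho_k$ tends to $\|w_{<j}\|$. This ratio is at most $1/k$. Thus $w=(0,n)$, with $n(\cdot)$ taking values in $N^j_m\setminus\{0\}$. Lemma A.4 now gives

$$n'\in-q_j\big(\partial_j^\infty(m,n)-v_j\big).$$

By Lemma A.3(iv), $n'\ne0$ almost everywhere.

Since $Dr_j(m)w=0$, we also have $r_j(\Theta_{\le j})-m_k=o(\rho_k)$ along the runs. By Lemma A.2(a), $\varphi^j/\rho_k$ tends to $h(n)$, where $h(x)=F_j'(m;(0,x))$. Lemmas A.2(b) and A.1(b) give

$$h(n(\theta))-h(n(0))=-\frac1{q_j}\int_0^\theta\|n'\|^2<0.$$

The failure of (8) with $c_1=1/k$ makes the left side nonnegative. This contradiction proves (8).

**Step 2: distance to the manifold.** Take $\varepsilon\le c_1$ with $L\varepsilon/c_1+2\varepsilon<1$. Let $I_0=[a,b]$, and let $I_j$ consist of the ticks at learning time at least 1 from both ends of $I_{j-1}$. We prove by induction that $\rho^j=O(\nu)$ on $I_j$.

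Suppose that $\rho^{j-1}\le C'\nu$ on $I_{j-1}$, with $C'\ge1$, and put $R=C'\nu/c_1$. Traverse $I_{j-1}$ from its left end as follows.

- If $\rho^j_s<R$, call $s$ *near* and move to $s+1$.
- Otherwise, *jump* to the first tick $t$ with $\tau_t-\tau_s\ge\rho^j_s/(4L)$.

Stop when the next move would leave the interval.

At a jump, $\nu\le c_1\rho^j_s\le\rho^j_s/(4L)$. The jump therefore lasts at most $\rho^j_s/(2L)\le\varepsilon/2$, and Step 1 applies. Each jump lowers $\varphi^j$ by at least $2Lc_1$ times its duration. Since $|\varphi^j|\le L^2\varepsilon$, consecutive jumps last at most $L\varepsilon/c_1$ in total. By the choice of $\varepsilon$, each tick of $I_j$ lies between two successive near ticks $s<s'$.

All moves from $s+1$ to $s'$ are jumps, while $\varphi^j_{s+1}\le2LR$ and $\varphi^j_{s'}\ge-LR$. Hence

$$\tau_{s'}-\tau_s\le\nu+\frac{3R}{2c_1}.$$

On $[s,s']$ we obtain $\rho^j\le R+L(\tau_{s'}-\tau_s)=O(\nu)$, which completes the induction.

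**Step 3: motion along the manifold.** On $I_J$, put $m_t=r_J(\Theta^t)$ and $y_t=Y(\Theta^t)$. By Taylor's formula and Step 2,

$$y_{t+1}-y_t=DY(m_t)(\Theta^{t+1}-\Theta^t)+O(\eta_t\nu).$$

The map $DY(m_t)$ annihilates $N_{m_t}$, so each block of the gradient in (3) can be replaced by its projection on $V^j$. Moreover, $\hat\Theta^{t,j}$ is within $O(\nu)$ of $(m_t)_{\le j}$. Lemma A.3(ii) gives

$$y_{t+1}-y_t=-\eta_t\Big(\sum_{j,z}\chi^t_{j,z}\Phi_{j,z}(m_t)+DY(m_t)\zeta^t\Big)+O(\eta_t\nu).$$

Here $\Phi_{j,z}(m)$ is $DY(m)$ applied to the vector whose $j$-th block is $\gamma_{j,z}(m_{\le j})-v_j$ and whose other blocks vanish. Note that $\sum_{j,z}q_j\pi_z\Phi_{j,z}=\Phi$.

The sequences $\Phi_{j,z}(m_t)$ and $DY(m_t)$ are bounded and Lipschitz in learning time. Summation by parts and (4) show that replacing $\chi^t_{j,z}$ by $q_j\pi_z$, and $\zeta^t$ by 0, changes the sum of increments by $O(\sqrt\nu)$ over any duration at most 1.

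Let $[s_0,s_1]$ be the range of learning times of $I_J$. The interpolated path thus satisfies $y'=-Hy+\alpha+\beta$, with

$$\|\alpha(s)\|\le\omega(\varepsilon)\|y(s)\|+C\nu,\qquad\Big\|\int_s^{s'}\beta\Big\|\le C\sqrt\nu\quad(|s-s'|\le1).$$

Here $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, because $\Phi$ is $C^1$.

By Lemma A.3(iii), the spectral projections $\Pi_\pm$ of $H$ for its positive and negative eigenvalues sum to the identity. Variation of constants gives

$$\begin{aligned}y(s)={}&e^{-(s-s_0)H}\Pi_+y(s_0)+\int_{s_0}^se^{-(s-u)H}\Pi_+(\alpha+\beta)(u)\,du\\&+e^{(s_1-s)H}\Pi_-y(s_1)-\int_s^{s_1}e^{(u-s)H}\Pi_-(\alpha+\beta)(u)\,du.\end{aligned}$$

For some $c>0$, both kernels and their derivatives are bounded by $Ce^{-2c|s-u|}$. Integration by parts on unit intervals bounds the contribution of $\beta$ by $C\sqrt\nu$. With $W(s)=\sqrt\nu+e^{-c(s-s_0)}+e^{-c(s_1-s)}$, we get

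$$\|y(s)\|\le CW(s)+C\omega(\varepsilon)\int_{s_0}^{s_1}e^{-2c|s-u|}\|y(u)\|\,du.$$

Since $W(u)\le e^{c|s-u|}W(s)$, the finite number $\Lambda=\sup_s\|y(s)\|/W(s)$ satisfies $\Lambda\le C+2C\omega(\varepsilon)\Lambda/c$. For small $\varepsilon$ this gives $\Lambda\le2C$.

On $I_J$, the lemma follows from $\|\Theta^t-\Theta^*\|\le\rho^J_t+C\|y_t\|$. If $M_J$ is a point, Step 2 alone suffices. The remaining ticks are within learning time $2J$ of $a$ or $b$, where the bound holds after enlarging $C$. ∎

### A.7 Proofs of Proposition 3.1 and Corollary 3.1

Take $\varepsilon,c$ from Lemma 3.3 and $C_\varepsilon$ from Lemma 3.2. By Assumption 2, there is a deterministic $T_1\ge T_0$ such that, for all $t\ge T_1$,

$$C_0\nu_t\le\min(\varepsilon,1/C_\varepsilon),\qquad\nu_t\ge1/t,\qquad\min(\tau_t-\tau_{\lceil t/2\rceil},\ \tau_{2t}-\tau_t)>3+\frac{\log t}{2c}.$$

Let $t_0\ge T_1$ be the first tick such that the event of Lemma 3.1 holds for every $T\ge t_0$. Then $\mathbb P(t_0>T)\le CT^{-3}$, so $\mathbb Et_0\le C$.

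An interval of duration at most 3 starting at $s\ge t_0$ lies in $[s,2s]$. The run is therefore $(1/C_\varepsilon)$-regular on $[t_0,\infty)$. Let $t_0<t_1<\dots<t_n$, with $n<C_\varepsilon$, be the left endpoints of the intervals given by Lemma 3.2. Since $\tau_t\to\infty$, the last interval is spent near a point $\Theta^*\in\mathcal C(v)\cap B$.

Suppose that $t$ belongs to an interval $I$ spent near a stationary point $\Theta^I$. Apply Lemma 3.3 on $I\cap[t/2,2t]$ with $\nu=C_0\nu_t$. An endpoint at $\lceil t/2\rceil$ or $2t$ contributes at most $t^{-1/2}\le\sqrt{\nu_t}$. Hence

$$\|\Theta^t-\Theta^I\|^2\le C\nu_t+C\sum_{i=0}^ne^{-2c|\tau_t-\tau_{t_i}|}.\tag{9}$$

On an interval of duration at most $C_\varepsilon$, inequality (9) holds with $\Theta^I=\Theta^*$ after enlarging $C$, because $B$ is bounded.

(a) Use (9) on the last interval. For $t\ge2t_n$, each exponential is at most $1/t\le\nu_t$.

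(b) Multiply (9) by $\eta_t$ and sum. Since $\eta_t\le1$, we have $\sum_t\eta_te^{-2c|\tau_t-s|}\le C$ for every $s$. The ticks before $t_0$ contribute at most $Ct_0$, which has bounded expectation.

(c) On the event $t_0\le T$, all exponentials in (9) are at most $1/T\le\nu_T$ unless $|\tau_t-\tau_{t_i}|\le(\log T)/(2c)$ for some $i$. On $[T,2T]$ we have $\eta_t\ge\eta_T/2$ and $\nu_t\le C\nu_T$. So at most $C\log T/\eta_T$ ticks are excluded, and the others satisfy the bound. ∎

The steps in Corollary 3.1 satisfy Assumption 2, so its first statement is (a). For the second, couple the activations at $\Theta^t$ and $\Theta^*$ by using the same sample. For the third, $\nabla\mathcal L$ is locally Lipschitz and vanishes at $\Theta^*_j$. ∎

### A.8 Proof of Proposition 4.1

Fix a module with affine layers $(W_l,b_l)_{l\le k}$ and $K$ classes. Define

$$U(\Theta_j)=\sum_{l\le k}\big(\|W_l\|^2+l\|b_l\|^2\big)=\langle\Theta_j,A\Theta_j\rangle,\qquad I\preceq A\preceq kI.$$

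Freeze the ReLU and pooling decisions. Replacing $(W_l,b_l)$ by $(sW_l,s^lb_l)$ multiplies the logits $o$ by $s^k$, whatever the input. Differentiating at $s=1$ and using convexity of the cross-entropy $\mathrm{CE}$ in the logits gives

$$\langle A\Theta_j,\nabla_{\Theta_j}\mathrm{CE}\rangle=k\langle o,\nabla_o\mathrm{CE}\rangle\ge k\big(\mathrm{CE}(o)-\mathrm{CE}(0)\big)\ge-k\log K.$$

The same bound holds after averaging over a batch. The update direction $d=\nabla_{\Theta_j}\mathrm{CE}+\mu\Theta_j-v_j$ therefore satisfies

$$\langle A\Theta_j,d\rangle\ge\mu U-k\log K-\sqrt{kU}\,\|v_j\|\ge\frac\mu2U-\lambda,$$

where $\lambda$ is an upper bound for $k\log K+k\|v_j\|^2/(2\mu)$ over the allowed tilts.

For each module choose $U_j^*\ge(2\lambda+1)/\mu$, also exceeding $U$ at all allowed initial points. Let $G_1$ bound all update directions on the product of the ellipsoids $\{U\le U_j^*\}$. Take $\bar\eta$ at most $1/\mu$ and at most $1/(kG_1^2)$ for every module.

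Suppose that all iterates up to tick $t$ lie in this product. Then so do all stale parameter combinations, and an updated module satisfies

$$U(\Theta_j^{t+1})\le(1-\mu\eta_t)U(\Theta_j^t)+2\lambda\eta_t+kG_1^2\eta_t^2\le(1-\mu\eta_t)U_j^*+(2\lambda+1)\eta_t\le U_j^*.$$

By induction, the iterates never leave this bounded set. ∎
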